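# Asymptotic expansion of the central path at chattering junctions in semilinear elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tracking problem for a semilinear elliptic equation with smooth data, a distributed control between two constant bounds, and no control cost. A solution may be bang-bang in one region and singular in another. We penalize the problem with a parameter $\varepsilon>0$, using a class of functions that contains the logarithmic, entropy and power barriers and the Tikhonov term. Under a pointwise second order condition, void for linear equations, we expand the central path near every junction point where the singular control lies strictly between the bounds and the adjoint state has a planar one-sided blow-up. The principal term is a layer of width $\varepsilon^{1/4}$. It solves a nonlinear tangent problem and is periodic in $\log\varepsilon$, so that the rescaled path approaches a closed curve instead of a point. Under a global version of the junction hypothesis, which includes nondegeneracy of the other zeros of the adjoint state, the $L^2$ errors of the control and of the state have the exact orders $\varepsilon^{1/8}$ and $\varepsilon^{5/8}$, and we identify their coefficients. We verify all hypotheses for large symmetric bounds and any smooth target without zeros on the boundary.

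**Key-words:** Optimal control of PDE, central path, singular controls, Fuller phenomenon, boundary layers.

## 1 Introduction

An interior point method replaces a constrained control problem by penalized problems, whose solutions form the central path. The behavior of this path for small values of the parameter $\varepsilon$ determines the accuracy of the method. For control constrained elliptic problems we refer to [12, 15].

Asymptotic expansions of the path were obtained in [2] for ordinary differential equations, and by Bonnans and Silva [4] for semilinear elliptic equations. In [4] the principal term solves a tangent linear quadratic problem, and the error bounds depend on the barrier: $O(\varepsilon^{3/4})$ in $L^2$ for the logarithm when the free boundary is regular, and $O(\varepsilon|\log\varepsilon|)$ for the entropy. That analysis needs a quadratic control cost, and it needs the zero set of the adjoint state to be negligible.

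Without a control cost, the second property fails for large classes of data. The target is tracked exactly in a *singular* region, and the control is bang-bang elsewhere. The closest results that we know in this situation are the upper bounds for Tikhonov regularization in [14] and [8, Theorem 11]. They assume a source condition on the singular region and a measure condition on its complement. With the exponent $1/4$ in the latter, [8] gives $O(\varepsilon^{1/8})$ for the control and $O(\varepsilon^{5/8})$ for the state of a linear problem. We know of no expansion, and of no sharp rate for a barrier, in the presence of a junction between the two regions.

In one dimension the junction is that of Fuller's problem [9, 10, 16], where switching points accumulate geometrically. A regularization of such trajectories by total variation is studied in [6]. Accumulation of switchings in time for evolution equations appears in [7, 17].

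Here we determine the central path near such junctions in any dimension. Its principal term is not given by a linearization. It is a layer of width $\varepsilon^{1/4}$ whose profile solves a penalized Fuller problem. Switching surfaces leave the layer one after the other as $\varepsilon$ decreases, and the profile repeats periodically in $\log\varepsilon$. Hence the path has no pointwise expansion in powers of $\varepsilon$ and $\log\varepsilon$ there. Moreover, the order of the error is the same for all the penalties that we consider.

The expansion requires a second order condition and holds near *Fuller points*, defined in Section 2. The global error formulas require, among other things, that all junction points be of this type. We prove this for large control bounds, and do not claim it in general. The negative power barriers of [4] are not covered.

Section 2 states the problem and collects the tools concerning the unpenalized solution. Section 3 contains the expansion (Theorem 11), the error formulas (Theorem 13), and a lower bound that needs neither Fuller points nor a second order condition (Proposition 14). Section 4 verifies the hypotheses for a class of problems.

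## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary. Let $f,\bar y\in C^\infty(\bar\Omega)$, and let $\phi\in C^\infty(\mathbb R)$ be nondecreasing and Lipschitz. For real numbers $a<b$ set $\mathcal U:=L^\infty(\Omega;[a,b])$. The state $y_u$ and the adjoint state $p_u$ of $u\in\mathcal U$ solve

$$-\Delta y+\phi(y)=f+u,\qquad -\Delta p+\phi'(y)p=y-\bar y\quad\text{in }\Omega,\qquad y=p=0\quad\text{on }\partial\Omega. \tag{1}$$

The norms of $L^s(\Omega)$ and $W^{m,s}(\Omega)$ are written $\|\cdot\|_s$ and $\|\cdot\|_{m,s}$. With $J_0(u):=\frac12\|y_u-\bar y\|_2^2$, we consider

$$\operatorname{Min}\ J_0(u)\quad\text{subject to }u\in\mathcal U, \tag{$\mathcal{CP}_0$}$$

$$\operatorname{Min}\ J_0(u)+\varepsilon\int_\Omega\ell(u)\,dx\quad\text{subject to }u\in\mathcal U. \tag{$\mathcal{CP}_\varepsilon$}$$

The function $\ell\in C^\infty(a,b)$, extended to $[a,b]$ by its limits, satisfies

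$$\inf\ell''>0,\qquad \sup_{t}\,(t-a)(b-t)|\ell'(t)|<\infty,\qquad \frac{\ell'(t)}{\ell''(t)}\to0\ \text{ whenever }|\ell'(t)|\to\infty. \tag{2}$$

**Remark.** Examples are $\ell(t)=t^2/2$ and $\ell(t)=\ell_0(t-a)+\ell_0(b-t)$, where $\ell_0(t)$ is $-\log t$, $t\log t$, or $-t^r$ with $0<r<1$.

Let $\pi(s)$ be the minimizer of $t\mapsto\ell(t)+st$ on $[a,b]$, and let $\pi_\eta(s):=\pi(s/\eta)$ for $\eta>0$. Let $\pi_0(s)$ be $a$ for $s>0$, $b$ for $s<0$, and $[a,b]$ for $s=0$. Since $DJ_0(u)=p_u$, local solutions of $(\mathcal{CP}_\varepsilon)$, $\varepsilon\ge0$, satisfy $u\in\pi_\varepsilon(p_u)$ a.e. Controls with this property are called *stationary*.

Throughout, $I$ denotes a compact subinterval of $(a,b)$, on which constants may depend. We set $\psi(q):=\min\{q^2,|q|\}$ and $t_\pm:=\max\{\pm t,0\}$.

**Lemma 1.** (i) *The function $\pi$ is nonincreasing and Lipschitz, $s\pi'(s)\to0$ as $|s|\to\infty$, and $|\pi(s)-\pi_0(s)|\le C/(1+|s|)$ for $s\ne0$. In particular, $s(\pi_\eta(s)-t)\le C\eta$ for $t\in[a,b]$.*

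(ii) *If $\gamma\in I$ and $\omega=-\ell'(\gamma)$, then $q(\pi(\omega+q)-\gamma)\le-c\,\psi(q)$.*

(iii) *For such $\omega$, for $s\neq0$ and $d:=\pi(s+\omega+q)-\pi_0(s)$,*

$$(qd)_+\le C\Big(\frac{|q|}{1+|s|}\Big)^{1/2},\qquad |d|\le C\Big(\frac{1+|q|}{1+|s|}\Big)^{1/2}.$$

*Proof.* Where $a<\pi(s)<b$ we have $s=-\ell'(\pi(s))$ and $\pi'(s)=-1/\ell''(\pi(s))$. If $s>0$ and $\pi(s)>a$, then $s\le-\ell'(\pi(s))\le C/(\pi(s)-a)$. The case $s<0$ is symmetric. This gives (i) and (ii). For (iii) let $s>0$. Then $0\le d\le C/(1+(s+q)_+)$, which implies both bounds. □

Define the *singular control* $g:=-\Delta\bar y+\phi(\bar y)-f$. For each $s<\infty$, $y_u$ and $p_u$ are bounded in $W^{2,s}$ and $W^{4,s}$ respectively, uniformly on $\mathcal U$. From (1),

$$\Delta^2p_u=u-g+R_u, \tag{3}$$

$$R_u:=\phi'(y)\Delta p+2\phi''(y)\nabla y\cdot\nabla p+\big[\phi'''(y)|\nabla y|^2+\phi''(y)(\phi(y)-f-u)\big]p-\phi(y)+\phi(\bar y), \tag{4}$$

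where $(y,p)=(y_u,p_u)$. In particular $|R_u|\le C(|p_u|+|\nabla p_u|+|\Delta p_u|)$.

Fix a stationary control $u_0$ of $(\mathcal{CP}_0)$, with state $y_0$ and adjoint state $p_0$. Since $u_0p_0$ is a Lipschitz function of $p_0$, we have $R_{u_0}\in C^{0,1/2}(\bar\Omega)$. Set

$$Sing(p_0):=\{x\in\bar\Omega\ ;\ p_0(x)=0\},\qquad S:=\overline{\operatorname{int}Sing(p_0)},\qquad\Gamma:=\partial S.$$

We call $\Gamma$ the *junction set*. Note that $R_{u_0}=0$ on $S$, and that $u_0=g$ a.e. on $Sing(p_0)$ by (3).

The natural scaling for (3) is

$$T_{x,r}v(z):=r^{-4}v(x+rz),\qquad T_r:=T_{0,r},$$

which we also use for functions of one variable. We write $z=(z',z_n)$, and $\|\cdot\|$ for the norm of $L^2(B_1)$. By interior elliptic estimates, a sequence bounded in $L^2(B_1)$ with uniformly bounded bilaplacians is precompact in $C^3_{loc}(B_1)$. The inclusion $\Delta^2v\in\pi_0(v)-G$ passes to such limits if $G$ converges uniformly.

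The second part of the next lemma is a dead core property. Its proof follows the energy method known for equations of higher order, see [3].

**Lemma 2.** (i) *For $\zeta\in C_c^\infty(B_1)$ and $w\in H^2_{loc}(B_1)\cap L^2(B_1)$,*

$$\|\zeta^2w\|_{H^2}^2+\|\zeta\nabla w\|^2\le C\int\Delta w\,\Delta(\zeta^4w)+C'\|w\|^2. \tag{5}$$

(ii) *For $c_0>0$ there is $\tau>0$ with the following property. If $v\in H^4_{loc}(B_1)$ is continuous, $v\Delta^2v\le-c_0|v|$ and $\|v\|\le\tau$, then $v=0$ in $B_{1/2}$.*

*Proof.* (i) Put $X=\Delta(\zeta^2w)$ and $Y=X-\zeta^2\Delta w$. Then

$$\Delta w\,\Delta(\zeta^4w)=X^2-Y^2+8|\nabla\zeta|^2w(X-Y).$$

We have $|Y|\le C(|\zeta\nabla w|+|w|)$, and integration by parts gives $\|\zeta\nabla w\|^2\le C\|w\|(\|X\|+\|w\|)$. Young's inequality yields (5).

(ii) By (5), $\|v\|_{H^2(B_{1/2})}^2+\|v\|_{L^1(B_{1/2})}\le C\|v\|^2$. The Gagliardo–Nirenberg inequality gives $\|T_{1/2}v\|\le C\|v\|^{1+4/(n+4)}$. The hypothesis on $v\Delta^2v$ is invariant under scaling. For small $\tau$ it follows that $\|T_{2^{-k}}v\|\to0$, so $v(0)=0$. Apply this to $T_{x,1/2}v$ for $x\in B_{1/2}$. □

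For $\gamma\in(a,b)$ let $\mathcal P_\gamma$ be the set of *Fuller profiles*. These are the functions $P\in W^{4,\infty}_{loc}(\mathbb R)$ with $P''''\in\pi_0(P)-\gamma$ that vanish on $(-\infty,0]$ and on no interval $(0,t)$. Their description is classical [9, 10, 16]. We prove the form that we need.

**Lemma 3.** *There are $P_\gamma\in\mathcal P_\gamma$ and $\sigma(\gamma)\in(0,1)$, continuous in $\gamma$ (the former in $C^3_{loc}$), such that $\mathcal P_\gamma=\{T_rP_\gamma\ ;\ r>0\}$, and $T_rP_\gamma=P_\gamma$ if and only if $r\in\sigma(\gamma)^{\mathbb Z}$. The positive zeros of a profile are simple and form two geometric sequences of ratio $\sigma(\gamma)$. A function with the defining properties on some interval $(-\infty,t_*)$, $t_*>0$, is the restriction of a profile.*

*Proof.* Let $j(s)=(\gamma-a)s_++(b-\gamma)s_-$. Differentiation shows that, for $t>0$,

$$P'P'''-\tfrac12P''^2+j(P)=0,\qquad P'P''-PP'''=\int_0^t\big(P''^2+j(P)\big)>0. \tag{6}$$

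So at a positive zero, $P',P'',P'''$ are nonzero and have the same sign. The zeros accumulate at $0$, since otherwise $P$ would be a multiple of $t^4$ with the wrong sign. After a zero, $P$ is a quartic that must vanish again.

Map the interval between two consecutive zeros affinely onto $[-1,1]$, and let $\lambda=|P''''|$ on it. There $|P|$ is a positive multiple of $(1-s^2)(s^2+ms+k)$. The first identity in (6) reads $3m^2+(k-7)^2=48$, and the sign of $P''$ at the left end gives $3m>k+5$. This arc of an ellipse is

$$m=4\,\frac{3-v^2}{3+v^2},\qquad k=7-\frac{24v}{3+v^2},\qquad 0<v<1.$$

The scale invariant quantity $\rho=|P''|/P'''^2$ has the end values

$$\rho_{\rm left}=\frac{(3+v^2)(1-v)}{2\lambda v^3},\qquad\rho_{\rm right}=\frac{(3+v^2)(3-v)}{18\lambda},$$

and $|P'''|_{\rm left}/|P'''|_{\rm right}=v^2/3$. The logarithmic derivative of $\rho_{\rm left}$ is at most $-7/2$, and that of $\rho_{\rm right}$ lies in $[-1/2,1/2]$. Hence $\log\rho_{\rm left}\mapsto\log\rho_{\rm right}$ is a contraction of $\mathbb R$ with bounded range.

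Compose the maps for a positive and a negative arc. Each zero has infinitely many predecessors, so at every upward zero $\rho$ is given by the unique fixed point. By (6), $\rho$ and $P'''$ determine the other derivatives at a zero. Thus consecutive pairs of arcs are scaled copies of each other, with the ratio $\sigma=v_+^2v_-^2/9$, where $v_\pm$ are the parameters of the two arcs. Conversely, gluing these arcs produces a profile. The fixed point is continuous in $\gamma$. □

Consequently $\mathcal P_I:=\bigcup_{\gamma\in I}\mathcal P_\gamma$ is compact in $C^3_{loc}$, and its elements satisfy

$$|P(t)|+t|P'(t)|\ge ct^4,\qquad|P''(t)|\le Ct^2\qquad(t>0). \tag{7}$$

The following lemma compares two solutions close to a profile. It will be applied to two unpenalized solutions, to two penalized ones, and to one of each kind.

**Lemma 4.** *Let $P\in\mathcal P_I$. Let $v_k,\tilde v_k$ have uniformly bounded bilaplacians and converge to $P(z_n)$ in $L^2(B_1)$. Let $0<m_k\to0$, and suppose that $w_k:=(v_k-\tilde v_k)/m_k$ satisfies $\|w_k\|\le1$ and*

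$$\Delta^2w_k=\frac{U_k-\tilde U_k}{m_k}+\Delta h_k+\tilde h_k,\qquad U_k\in\pi_{\eta_k}(v_k),\quad\tilde U_k\in\pi_{\tilde\eta_k}(\tilde v_k),$$

*where:*

(a) *$0\le\eta_k\to0$, and either $\tilde\eta_k=\eta_k$, or $\tilde\eta_k=0$ and $\eta_k=o(m_k^2)$;*

(b) *$|h_k|+|\tilde h_k|\le o(1)(1+|w_k|+|\Delta w_k|)$;*

(c) *on each compact subset of $B_1\cap\{z_n<0\}$, $\tilde U_k\in I$ for large $k$.*

*Then a subsequence of $w_k$ converges in $L^2_{loc}(B_1)$ to a function $w$ such that, for some $A,B\in\mathbb R$ and $\xi\in\mathbb R^{n-1}$,*

$$w(z)=(A+\xi\cdot z')P'(z_n)+B\big(z_nP'(z_n)-4P(z_n)\big)+O(|z|^5)\quad\text{as }z\to0. \tag{8}$$

*In particular $w=O(|z|^3)$.*

*Proof. Step 1: compactness.* By monotonicity or by Lemma 1(i), $F_k:=(v_k-\tilde v_k)(U_k-\tilde U_k)\le o(m_k^2)$. Test the equation with $\zeta^4w_k$ and use (5). The terms in (b) can be absorbed. We find that $w_k$ is bounded in $H^2_{loc}$ and that $F_k/m_k^2$ is bounded in $L^1_{loc}$. Let $w$ be a limit of a subsequence, weak in $H^2_{loc}$ and strong in $H^1_{loc}$.

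Consider a compact set as in (c). If $\tilde\eta_k=0$, then $\tilde v_k=0$ there and $-F_k\ge cm_k|w_k|-C\eta_k$. If $\tilde\eta_k>0$, Lemma 1(ii) gives $-F_k/m_k^2\ge c\min\{w_k^2/\eta_k,|w_k|/m_k\}$. In both cases $w=0$ for $z_n<0$.

*Step 2: the limit equation.* Let $t_i$ be the positive zeros of $P$. We claim that

$$\Delta^2w+V(z_n)w=0\quad\text{in }B_1\cap\{z_n>0\},\qquad V:=\sum_i\frac{b-a}{|P'(t_i)|}\,\delta_{t_i}. \tag{9}$$

On compact subsets of this half ball $|v_k|^{-1/2}$ is bounded in $L^1$, because $v_k\to P$ in $C^1$ and the $t_i$ are simple. So $\pi_{\eta_k}(v_k)-\pi_0(v_k)=O(\eta_k^{1/2})$ in $L^1$ there. This reduces the second case of (a) to the first.

Away from the planes $z_n=t_i$ we have $|U_k-\tilde U_k|\le o(1)m_k|w_k|$, since $s\pi'(s)\to0$. Now let $\chi$ be a test function supported in a small box around a point of one of these planes. Put $v_k^\theta=\tilde v_k+\theta(v_k-\tilde v_k)$ and $\mu_k=-\pi_{\eta_k}'$. This measure is positive, has mass $b-a$, and concentrates at $0$. Changing variables on vertical lines,

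$$\int\frac{U_k-\tilde U_k}{m_k}\chi\,dz=-\int_0^1\!\!\int\!\!\int\frac{w_k\chi}{|\partial_nv_k^\theta|}\Big|_{v_k^\theta(z',z_n)=s}\mu_k(ds)\,dz'\,d\theta.$$

Convergence in $H^1$ implies convergence in $L^2(dz';C^0)$ on the box. The right side therefore tends to $-(b-a)|P'(t_i)|^{-1}\int(w\chi)(z',t_i)\,dz'$. This proves (9).

*Step 3: tangential regularity.* For $Z\in H^2$ vanishing on $t<0$, (7) and Hardy's inequality give

$$\int VZ^2\le C\int\big(t^{-4}Z^2+t^{-2}Z'^2\big)\le C\int Z''^2.$$

By translation and mollification, (9) can thus be tested with any $H^2$ function of compact support in $B_1$ that vanishes for $z_n<0$. As $V\ge0$, we can apply (5) to successive tangential difference quotients. All tangential derivatives of $w$ lie in $H^2_{loc}$ and solve (9). In particular $z'\mapsto w(z',\cdot)\in H^2(-\frac14,\frac14)$ is smooth for $|z'|\le\frac14$.

*Step 4: expansion.* The solutions of $Z''''+VZ=0$ on $(0,\infty)$ form a space of dimension four, with the symplectic form

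$$[Z,\tilde Z]=Z'''\tilde Z-Z''\tilde Z'+Z'\tilde Z''-Z\tilde Z'''.$$

The map $Z\mapsto Z(\sigma\,\cdot)$ preserves this space and multiplies the form by $\sigma^3$. It has the eigenvectors $Z_3=P'$ and $Z_4=tP'-4P$, with eigenvalues $\sigma^3$ and $\sigma^4$. Its other eigenvalues are therefore $1$ and $\sigma^{-1}$. We obtain a basis $Z_m$, $m\in\{-1,0,3,4\}$, with $Z_m(\sigma t)=\sigma^mZ_m(t)$, and $[Z_m,Z_{m'}]\neq0$ exactly when $m+m'=3$.

Let $Z\in H^2(-\frac14,\frac14)$ vanish for $t<0$ and solve $Z''''+VZ=F$ for $t>0$. Suppose that $\int_0^t|F|\le Ct^{\mu-3}$, where $\mu\in\{7/2,5\}$. Variation of constants gives $Z^{(k)}=\sum c_mZ_m^{(k)}$ for $k\le3$, with $|c_m'|\le Ct^{3-m}|F|$. Summing over dyadic intervals,

$$Z^{(k)}=\sum_{m<\mu}c_m(0)Z_m^{(k)}+O(t^{\mu-k}).$$

Since $Z=O(t^{3/2})$, we have $c_{-1}(0)=c_0(0)=0$.

Take $Z=w(z',\cdot)$ and $F=-2\Delta'\partial_n^2w-\Delta'^2w$, where $\Delta'$ is the Laplacian in $z'$. As $F\in L^2$, we may choose $\mu=7/2$. This gives $w=O(t^3)$ and $\partial_n^2w=O(t)$, uniformly in $z'$, and the same holds for every tangential derivative. Hence $F=O(t)$ and we may choose $\mu=5$, also for $\nabla'w$. Insert the resulting expansions in

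$$w(z',t)=w(0,t)+z'\cdot\nabla'w(0,t)+O(|z'|^2t^3)$$

to obtain (8). □

To define the principal term we need a normal and a phase at each junction point. We get them by improvement of flatness, a standard scheme for free boundaries; see [1] for its use in the biharmonic obstacle problem.

**Proposition 5.** *There is $\tau_0>0$ with the following property. Let $\Delta^2v\in\pi_0(v)-G$ in $B_2$, where $G:B_2\to I$ has $C^{0,1/2}$ seminorm at most $\tau_0$. Suppose that $\|v-P(z_n)\|_{L^2(B_2)}\le\tau_0$ for some $P\in\mathcal P_{G(0)}$. Then there is a $C^1$ function $\kappa$, $|\kappa|<\frac18$, such that in $D:=\{|z'|<\frac14,\ |z_n|<\frac14\}$:*

(i) *$t\mapsto v(z',\kappa(z')+t)$ vanishes for $t\le0$ and satisfies (7) for $t>0$, with uniform constants.*

(ii) *For $x$ on the graph of $\kappa$, with upward unit normal $\nu(x)$, there is $P_x\in\mathcal P_{G(x)}$, continuous in $x$, such that*

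$$\|T_{x,r}v-(T_rP_x)(z\cdot\nu(x))\|\to0\quad\text{as }r\downarrow0,\ \text{uniformly in }x. \tag{10}$$

*Proof.* Let $\Gamma_v$ be the boundary of the interior of $\{v=0\}$. In Steps 1 and 2, $v$ is any solution in $B_1$ with $G$ valued in $I$, and $H(z)=P(z\cdot e-s)$ with $P\in\mathcal P_\gamma$, $\gamma\in I$, $|e|=1$.

*Step 1.* There is a nondecreasing function $\varrho$, with $\varrho(0+)=0$, such that $\|v-H\|\le m\le1$ and $|s|\le\frac12$ imply:

- $\|v-H\|_{C^3(B_{3/4})}\le\varrho(m)$;
- $v=0$ on $B_{1/2}\cap\{z\cdot e-s<-\varrho(m)\}$;
- $(v,\nabla v)\ne0$ on $B_{1/2}\cap\{z\cdot e-s>\varrho(m)\}$.

These follow from interior compactness, Lemma 2(ii) and (7) respectively. In particular, $0\in\Gamma_v$ implies $|s|\le\varrho(m)$.

*Step 2.* There is $\tau>0$ such that, if $\|v-H\|\le m\le\tau$, $|s|\le\tau$ and $|G-\gamma|\le\tau m$, then for some $\vartheta\in[\tau,\frac12]$ and $H'=(T_\rho P)(z\cdot e'-s')$,

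$$|\rho-1|+|e'-e|+|s'-s|\le m/\tau,\qquad\|T_\vartheta(v-H')\|\le\vartheta^{1/2}m.$$

Otherwise take counterexamples with $\tau=1/k$, $e=e_n$ and convergent profiles. Lemma 4 applies with $\tilde v_k=H_k$ and $\eta_k=\tilde\eta_k=0$. Choose $\rho=1+m_kB$, $s'=s_k-m_kA$, and $e'$ proportional to $(m_k\xi,1)$. Then $(H_k'-H_k)/m_k$ converges uniformly to the explicit part of (8). So $\lim_k\|T_\vartheta(v_k-H_k')\|/m_k\le C\vartheta$, which is a contradiction for small fixed $\vartheta$.

*Step 3.* Fix $m_0$ so small that $\varrho(m_0)+m_0/\tau\le\tau/2$, and then take $\tau_0$ much smaller than $\tau m_0$. Let $x\in\Gamma_v\cap D$. By continuity in $\gamma$, $\|T_{x,1}v-\tilde P(z_n+x_n)\|\le m_0$ for some $\tilde P\in\mathcal P_{G(x)}$.

Apply Steps 1 and 2 alternately, with $\gamma=G(x)$, $r_0=1$, $r_{k+1}=\vartheta_kr_k$ and $m_k=m_0r_k^{1/2}$. After each rescaling the shift is at most $\frac12$, hence at most $\varrho(m_{k+1})$ by Step 1, and the iteration continues. Since $m_k$ decreases geometrically, the normals converge to some $\nu(x)$ with $|\nu(x)-e_n|\le Cm_0$, and the product of the factors $\rho$ converges to some $\rho_\infty>0$. With $P_x=T_{\rho_\infty}\tilde P$, the left side of (10) is bounded for $r\le1$ by a quantity that tends to $0$ with $m_0r^{1/2}$.

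By Step 1, $\Gamma_v\cap D$ lies in a thin slab around $z_n=0$ and meets every vertical segment of $D$. For two nearby points $x,\tilde x$ of this set, Step 1 at the scale $3|\tilde x-x|$ shows that $|(\tilde x-x)\cdot\nu(x)|/|\tilde x-x|$ is small, and tends to $0$ as $\tilde x\to x$. So, for small $m_0$, $\Gamma_v\cap D$ is a differentiable graph with normal $\nu$, and $v=0$ below it.

The function $P_x(z\cdot\nu(x))$ is the limit of $T_{x,\sigma(G(x))^k}v$, uniformly in $x$. Hence it is continuous in $x$, and so are $\nu$ and $P_x$. Finally, the $C^3$ estimate of Step 1 for $T_{x,2t}v$ at the point $e_n/2$ gives (i). □

**Definition.** A point $x\in\Gamma\cap\Omega$ is a *Fuller point* if $a<g(x)<b$ and, for some sequence $r_k\downarrow0$ and unit vector $e$, $T_{x,r_k}p_0$ converges locally uniformly to a function of $z\cdot e$ that vanishes for $z\cdot e\le0$. The set of Fuller points is denoted by $\Gamma_F$.

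By Lemma 2(ii) such a limit cannot vanish near the origin, so it is given by an element of $\mathcal P_{g(x)}$. Proposition 5 applies to $T_{x,r_k}p_0$ for large $k$, with $G$ the rescaling of $g-R_{u_0}$. Thus $\Gamma_F$ is relatively open in $\Gamma$ and is a $C^1$ hypersurface, with normal $\nu$ pointing out of $S$. Each $x\in\Gamma_F$ carries a profile $P_x\in\mathcal P_{g(x)}$, and (10) holds for $p_0$, locally uniformly on $\Gamma_F$.

## 3 Main results

We first construct the principal term. The following estimate controls the slowly decaying force that a barrier exerts on the bang-bang side.

**Lemma 6.** *Let $1\le L\le\infty$, and let $P$ be any $C^2$ function satisfying (7) on $(0,L)$. Suppose that $E:=\int_{-1}^Lq''^2+\int_{-1}^0\psi(q)$ is finite. Then $|q(t)|\le C(1+E)(1+|t|)^{3/2}$ and, for $0\le K<L$,*

$$\int_K^L\Big(\frac{1+|q|}{1+|P|}\Big)^{1/2}dt\le C(1+E)^{1/2}(1+K)^{-1/4}. \tag{11}$$

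*Proof.* The affine Taylor polynomial of $q$ at $0$ differs from $q$ by at most $E^{1/2}|t|^{3/2}$. Its norm in $L^1(-1,0)$ is therefore at most $C(1+E)$, and the first bound follows.

By (7), the part of $[1,2]$ where $T_rP$ is defined splits into a bounded number of intervals, on each of which $|T_rP|\ge c$ or $|(T_rP)'|\ge c$. Hence $\int_r^{\min\{2r,L\}}|P|^{-1/2}\le C/r$. For $r\ge1$ this interval contributes at most $C(1+E)^{1/2}r^{-1/4}$ to (11). Sum over dyadic $r$. □

For $P\in\mathcal P_\gamma$ put $\omega:=-\ell'(\gamma)$ and $U:=P''''+\gamma$, and define

$$\Lambda(t,q):=\int_0^q\big[U(t)-\pi(P(t)+\omega+s)\big]ds,\qquad E(q):=\int_{\mathbb R}q''^2+\int_{-\infty}^0\psi(q).$$

The function $\Lambda$ is convex in $q$. The *tangent problem* is

$$\operatorname{Min}\ \int_{\mathbb R}\Big[\tfrac12q''(t)^2+\Lambda(t,q(t))\Big]dt\quad\text{subject to }E(q)<\infty. \tag{$\mathcal T_P$}$$

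Note that $E(q)<\infty$ implies $q(t)\to0$ as $t\to-\infty$.

**Lemma 7.** *Problem $(\mathcal T_P)$ has a unique solution $q_P$, and $E(q_P)$ is bounded on $\mathcal P_I$. The function $Q_P:=P+\omega+q_P$ solves*

$$Q''''=\pi(Q)-\gamma\quad\text{on }\mathbb R. \tag{12}$$

*Moreover $|q_P(t)|\le C(1+|t|)^{3/2}$, the product $q_Pq_P''''$ is integrable, and*

$$\int_{\mathbb R}q_P''^2=\int_{\mathbb R}q_Pq_P''''. \tag{13}$$

*Proof.* By Lemma 1, $\Lambda\ge c\psi(q)$ for $t<0$, and $\Lambda\ge-C|q|^{1/2}(1+|P|)^{-1/2}$ for $t>0$. By (11) the cost is at least $cE(q)-C(1+E(q))^{1/2}$, and it vanishes at $q=0$. So along a minimizing sequence $E$ is bounded, uniformly on $\mathcal P_I$, and a subsequence converges in $C^1_{loc}$. Fatou's lemma and the tail bound (11) show that the limit is a solution.

Two solutions differ by an affine function that tends to $0$ at $-\infty$, so they coincide. The Euler equation is $q''''=\pi(P+\omega+q)-U$, which is (12). As in Lemma 6, $|q_P^{(k)}(t)|\le C(1+|t|)^{3/2-k}$ for $k=0,1$.

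By Lemma 1 and (11), $(q_Pq_P'''')_+$ is integrable. Multiply $q_Pq_P''''$ by a cutoff $\zeta(t/R)$ and integrate by parts twice. The terms containing derivatives of $\zeta$ are $O(\|q_P''\|_{L^2(|t|>R)})$. Letting $R\to\infty$ gives the integrability and (13). □

The next result shows that the layer can neither depend on the tangential variables nor be displaced.

**Lemma 8.** *Let $P\in\mathcal P_\gamma$, and let $\Delta^2Q=\pi(Q)-\gamma$ in $\mathbb R^n$. If $\|T_R(Q-P(z_n))\|\le CR^{-2}$ for all $R\ge1$, then $Q(z)=Q_P(z_n)$.*

*Proof.* Set $m(R):=\|T_R(Q-Q_P(z_n))\|$, so that $m(R)\le CR^{-2}$. We claim that there is $\tau>0$ such that, for each $R\ge1/\tau$, some $\vartheta\in[\tau,\frac12]$ satisfies

$$(\vartheta R)^{3/2}m(\vartheta R)\le R^{3/2}m(R).$$

Otherwise take counterexamples $R_k$ with $\tau=1/k$; then $m(R_k)>0$. Along a subsequence $T_{R_k}P$ converges. Apply Lemma 4 to $T_{R_k}Q$ and $T_{R_k}Q_P$, with $m_k=m(R_k)$ and $\eta_k=\tilde\eta_k=R_k^{-4}$. Condition (c) holds because $\pi(Q_P(t))\to\gamma$ as $t\to-\infty$. The limit is $O(|z|^3)$, so $\lim_k m(\vartheta R_k)/m(R_k)\le C/\vartheta$. For small fixed $\vartheta$ this is a contradiction.

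Given $R_0\ge1$, iterate the claim from a large $R$ until the radius lies in $[R_0,R_0/\tau]$. We obtain $m(R_0)\le C(R_0)R^{-1/2}$. Let $R\to\infty$. □

**Lemma 9.** *The map $P\mapsto q_P$ is continuous from $\mathcal P_I$ to $C^3_{loc}$. The integrals of $q_P''^2$, $|q_Pq_P''''|$ and $q_P''''^2$ over $\{|t|>K\}$ tend to $0$ as $K\to\infty$, uniformly on $\mathcal P_I$. The functions*

$$\Phi_y(P):=\int_{\mathbb R}q_P''^2,\qquad\Phi_u(P):=\int_{\mathbb R}q_P''''^2$$

*are continuous and positive on $\mathcal P_I$.*

*Proof.* If $P_k\to P$, then by Lemma 7 every cluster point of $Q_{P_k}$ satisfies the hypotheses of Lemma 8. This gives the continuity. Also $q_{P_k}''''\to q_P''''$ boundedly a.e.

Write $q=q_P$. By (11), $\int(qq'''')_+$ has uniformly small tails, so it is continuous in $P$. By (13), the continuous functions $\int_{-K}^K[q''^2+(qq'''')_-]$ increase to it as $K\to\infty$. Dini's theorem makes this convergence uniform. We have $q''''^2\le C(qq'''')_-$ for $t<0$, and for $t>0$ we use Lemma 1(iii) and (11). Finally $q''''=\pi(Q_P)-U$ is not zero, since $U$ has jumps and $\pi(Q_P)$ is continuous. □

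Our two hypotheses take the place of those with the same names in [4]. The first is needed only for global error formulas.

**(H1)** The set $S$ is a nonempty compact subset of $\Omega$ on which $a<g<b$, every point of $\Gamma$ is a Fuller point, and $\nabla p_0\ne0$ on $Sing(p_0)\setminus S$.

**(H2)** $p_0\,\phi''(y_0)<1$ on $\bar\Omega$.

A *central path* for $u_0$ is any family of stationary controls $u_\varepsilon$ of $(\mathcal{CP}_\varepsilon)$, for small $\varepsilon>0$, whose states $y_\varepsilon$ converge uniformly to $y_0$. We write $p_\varepsilon$ for the adjoint states, and

$$\hat u:=u_\varepsilon-u_0,\qquad\hat y:=y_\varepsilon-y_0,\qquad\hat p:=p_\varepsilon-p_0,\qquad\delta:=\varepsilon^{1/4}.$$

**Lemma 10.** *Under (H2) there is a central path consisting of local solutions. Every central path satisfies*

$$\int_\Omega\hat p\,\hat u=\int_\Omega\big(1-p_0\phi''(y_0)+o(1)\big)\hat y^2,\qquad\|\hat p\|_{2,2}\le C\|\hat y\|_2\le C'\sqrt\varepsilon, \tag{14}$$

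*where $o(1)$ is uniform on $\Omega$.*

*Proof.* By (1), with $\xi$ between $y_0$ and $y_u$,

$$J_0(u)-J_0(u_0)=\int p_0(u-u_0)+\tfrac12\int\big(1-p_0\phi''(\xi)\big)(y_u-y_0)^2.$$

For small $\rho$ this is at least $c\|y_u-y_0\|_2^2$ on the weakly compact set $\{u\in\mathcal U\ ;\ \|y_u-y_0\|_\infty\le\rho\}$. Let $u_\varepsilon$ minimize the penalized cost on that set. Compare it with $(1-t)u_0+t(a+b)/2$, and let $\varepsilon\downarrow0$ and then $t\downarrow0$. This gives $y_\varepsilon\to y_0$ in $L^2$, hence uniformly. So the localization is eventually inactive.

For any central path, (1) gives

$$\int\hat p\hat u=\int\hat y^2+\int p_\varepsilon\big[\phi(y_\varepsilon)-\phi(y_0)-\phi'(y_\varepsilon)\hat y\big]-\int p_0\big[\phi(y_\varepsilon)-\phi(y_0)-\phi'(y_0)\hat y\big],$$

which implies the identity in (14). The bounds follow from the adjoint equation and from $\hat p\hat u\le p_\varepsilon\hat u\le C\varepsilon$. □

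For $x\in\Gamma_F$ set $P_{x,\varepsilon}:=T_\delta P_x$. Let $q_{x,\varepsilon}$ and $Q_{x,\varepsilon}$ be the functions that Lemma 7 associates with this profile. They do not change when $\varepsilon$ is multiplied by $\sigma(g(x))^4$.

**Theorem 11 (Expansion).** *Let $u_0$ be stationary and satisfy (H2), and let $u_\varepsilon$ be a central path. Then, with $t=z\cdot\nu(x)$,*

$$\begin{aligned}p_\varepsilon(x+\varepsilon^{1/4}z)&=\varepsilon\,\big(Q_{x,\varepsilon}(t)+o(1)\big),\\ (y_\varepsilon-y_0)(x+\varepsilon^{1/4}z)&=-\varepsilon^{1/2}\big(q_{x,\varepsilon}''(t)+o(1)\big),\\ u_\varepsilon(x+\varepsilon^{1/4}z)&=\pi\big(Q_{x,\varepsilon}(t)\big)+o(1),\end{aligned} \tag{15}$$

*uniformly for $x$ in compact subsets of $\Gamma_F$ and $z$ in bounded subsets of $\mathbb R^n$. The first relation may be differentiated three times in $z$.*

*Proof.* Let $x$ range over a compact subset of $\Gamma_F$. The main point is to carry the global bound (14) down to the scale of the layer: for some $\tau>0$,

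$$\|T_{x,r}\hat p\|\le C\sqrt\varepsilon\,r^{-2}\qquad\text{for }\delta\le r\le\tau. \tag{16}$$

By (1),

$$\Delta\hat p=k-\hat y,\qquad\Delta^2\hat p=\hat u+\Delta k-\big(\phi(y_\varepsilon)-\phi(y_0)\big),\qquad k:=\phi'(y_\varepsilon)p_\varepsilon-\phi'(y_0)p_0.$$

Here $|k|\le C(|\hat p|+|p_0||\hat y|)$, and $|p_0|\le Cr^3$ on $B_r(x)$. For small $r$ it follows that $|\hat y|\le C(|\hat p|+|\Delta\hat p|)$ on this ball. Hence $w=T_{x,r}\hat p$ satisfies in $B_1$

$$\Delta^2w=\hat u(x+r\,\cdot)+\Delta h+\tilde h,\qquad|h|+|\tilde h|\le Cr^2(|w|+|\Delta w|). \tag{17}$$

We claim that there is $\tau>0$ such that the conditions

$$r\le\tau,\qquad\|T_{x,r}\hat p\|\le m\le\tau,\qquad\sqrt\varepsilon\,r^{-2}\le\tau m$$

imply $\|T_{x,\vartheta r}\hat p\|\le\vartheta^{-2}m$ for some $\vartheta\in[\tau,\frac12]$.

Otherwise take counterexamples with $\tau\to0$, and rotate so that $\nu(x)=e_n$. By (10), a subsequence of $T_{x,r}p_0$ converges to a profile. Apply Lemma 4 with $v=T_{x,r}p_\varepsilon$, $\tilde v=T_{x,r}p_0$, $\eta=\varepsilon r^{-4}=o(m^2)$ and $\tilde\eta=0$. Condition (b) follows from (17), and (c) holds since $u_0=g$ in the interior of $S$. The limit is $O(|z|^3)$, so $\lim\|T_{x,\vartheta r}\hat p\|/m\le C/\vartheta$. This is a contradiction for small fixed $\vartheta$.

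By (14) we can choose $A\ge1/\tau$ such that $\|T_{x,r}\hat p\|\le A\sqrt\varepsilon\,r^{-2}$ at $r=\tau$. The claim propagates this inequality along radii whose ratios lie in $[\tau,\frac12]$, until $r<(A/\tau)^{1/2}\delta$. This proves (16).

Now let $\varepsilon_k\downarrow0$ and $x_k\to x$, and extract a subsequence such that $P_{x_k,\varepsilon_k}\to P\in\mathcal P_{g(x)}$. By (10) and (16), a further subsequence of

$$T_{x_k,\delta_k}p_{\varepsilon_k}=\varepsilon_k^{-1}p_{\varepsilon_k}(x_k+\delta_k\,\cdot)$$

converges in $C^3_{loc}(\mathbb R^n)$ to a function $Q$ with $\|T_R(Q-P(z\cdot\nu(x)))\|\le CR^{-2}$ for $R\ge1$. The remainder in (3) is $O(\delta_k^2)$ for bounded $z$, so $\Delta^2Q=\pi(Q)-g(x)$. Lemma 8 gives $Q=Q_P(z\cdot\nu(x))$.

With Lemma 9 this proves the first line of (15), including three derivatives. The other lines follow from $\hat y=-\Delta\hat p+k$ and $u_\varepsilon=\pi(p_\varepsilon/\varepsilon)$. □

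**Corollary 12 (Limit cycle).** *Under the assumptions of Theorem 11, let $x\in\Gamma_F$. As $\varepsilon\downarrow0$, the cluster points of*

$$\Big(\frac{p_\varepsilon(x)}{\varepsilon},\ \frac{\partial_\nu p_\varepsilon(x)}{\varepsilon^{3/4}},\ \frac{(y_0-y_\varepsilon)(x)}{\varepsilon^{1/2}},\ \frac{\partial_\nu(y_0-y_\varepsilon)(x)}{\varepsilon^{1/4}}\Big)$$

*form a simple closed curve in $\mathbb R^4$.*

*Proof.* By Theorem 11 and the adjoint equation, this vector is $(Q,Q',Q'',Q''')(0)+o(1)$ with $Q=Q_{x,\varepsilon}$. The latter is a continuous function of $\delta$ on the circle $(0,\infty)/\sigma(g(x))^{\mathbb Z}$. If two profiles $P,\tilde P\in\mathcal P_{g(x)}$ give the same vector, then $Q_P=Q_{\tilde P}$ by uniqueness for (12). So $P-\tilde P=O(t^{3/2})$ at infinity. This difference is invariant under $T_\sigma$, hence zero. By Lemma 3 the map on the circle is injective. □

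In particular, at least one of the four quotients is bounded and has no limit. It therefore has no leading term of the form $c\,\varepsilon^\alpha|\log\varepsilon|^\beta$.

We now show that, under (H1), the layer carries all of the error to leading order. Let $N_K:=\{x\in\Omega\ ;\ \operatorname{dist}(x,\Gamma)<K\delta\}$.

**Theorem 13 (Exact errors).** *Let $u_0$ be stationary and satisfy (H1) and (H2), and let $u_\varepsilon$ be a central path. Then*

$$\lim_{K\to\infty}\limsup_{\varepsilon\downarrow0}\int_{\Omega\setminus N_K}\big(\varepsilon^{-5/4}|y_\varepsilon-y_0|^2+\varepsilon^{-1/4}|u_\varepsilon-u_0|^2\big)dx=0, \tag{18}$$

$$\begin{aligned}\|u_\varepsilon-u_0\|_2^2&=\varepsilon^{1/4}\Big(\int_\Gamma\Phi_u(P_{x,\varepsilon})\,d\mathcal H^{n-1}(x)+o(1)\Big),\\ \|y_\varepsilon-y_0\|_2^2&=\varepsilon^{5/4}\Big(\int_\Gamma\Phi_y(P_{x,\varepsilon})\,d\mathcal H^{n-1}(x)+o(1)\Big).\end{aligned} \tag{19}$$

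*Both integrals stay between positive constants. Thus the control error has the exact order $\varepsilon^{1/8}$ and the state error has the exact order $\varepsilon^{5/8}$.*

*Proof. Step 1: energy identity.* Choose $\tilde\omega\in C_c^\infty(\Omega)$ equal to $-\ell'(g)$ near $S$, and set $\hat q:=\hat p/\varepsilon-\tilde\omega$. The state equation and (14) give $\int\tilde\omega\hat u=O(\|\hat y\|_2)=O(\delta^2)$. So (14) becomes

$$\delta^{-5}\int_\Omega\big(1-p_0\phi''(y_0)+o(1)\big)\hat y^2+\delta^{-1}\int_\Omega(\hat q\hat u)_-=\delta^{-1}\int_\Omega(\hat q\hat u)_++O(\delta). \tag{20}$$

Let $\mathcal E:=\delta^{-5}\|\hat y\|_2^2+\delta^{-1}\int(\hat q\hat u)_-$. Then $\delta^3\|\hat q\|_{2,2}^2\le C(1+\mathcal E)$. Since $u_\varepsilon=\pi(p_0/\varepsilon+\tilde\omega+\hat q)$, Lemma 1 gives, almost everywhere,

$$\hat u^2+\psi(\hat q)\le-C\hat q\hat u\ \text{ on }S,\qquad(\hat q\hat u)_++\hat u^2\le C\Theta\ \text{ off }S,\qquad\Theta:=\Big(\frac{1+|\hat q|}{1+|p_0|/\varepsilon}\Big)^{1/2}. \tag{21}$$

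*Step 2: the bang-bang side.* We claim that, for $K\ge0$,

$$\delta^{-1}\int_{\Omega\setminus(S\cup N_K)}\Theta\le C(1+\mathcal E)^{1/2}\big((1+K)^{-1/4}+\delta^{1/4}\big). \tag{22}$$

Cover $\Gamma$ by finitely many cylinders given by Proposition 5. In one of them, consider the line $t\mapsto(x',\kappa(x')+\delta t)$. Along it, $p_0/\varepsilon$ satisfies (7). Let $E(x')$ be the quantity of Lemma 6 for the restriction of $\hat q$ to this line. Then

$$\int E(x')\,dx'\le C\delta^3\|\hat q\|_{2,2}^2+\delta^{-1}\int_S\psi(\hat q)\le C(1+\mathcal E).$$

Outside $S\cup N_K$ we have $t\ge K$. Integrating (11) in $x'$ gives the first term of (22).

On the rest of $\Omega\setminus S$ the function $|p_0|^{-2/3}$ is integrable, by (H1). By Hölder's inequality the integral of $\Theta$ over this part is at most

$$C\varepsilon^{1/2}(1+\|\hat q\|_2)^{1/2}\le C\delta^{5/4}(1+\mathcal E)^{1/4}.$$

This proves (22). With $K=0$, (20)–(22) and (H2) give $\mathcal E\le C(1+\mathcal E)^{1/2}$. So $\mathcal E$ is bounded.

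*Step 3: the layer.* For fixed $K$ and continuous $F:\mathbb R^3\to\mathbb R$,

$$\delta^{-1}\int_{N_K}F(\hat q,-\delta^{-2}\hat y,\hat u)\,dx=\int_\Gamma\int_{-K}^KF(q_{x,\varepsilon},q_{x,\varepsilon}'',q_{x,\varepsilon}'''')\,dt\,d\mathcal H^{n-1}+o(1). \tag{23}$$

To see this, use a partition of unity and write the points of a cylinder as $x+\delta se_n$, with $x\in\Gamma$. If $t=s\,\nu_n(x)$, the volume element is $\delta\,dt\,d\mathcal H^{n-1}$, and the distance to $\Gamma$ is $\delta(|t|+o(1))$. By (10) and (15), the first two arguments of $F$ on the two sides differ by $o(1)$ uniformly. The third arguments differ by $o(1)$ in measure on each line, uniformly in $x$. Indeed, $u_0=g$ for $t<0$, while for $t>0$ we have $u_0=\pi_0(p_0)$ and the profiles satisfy (7).

*Step 4: conclusion.* By (23), the contributions of $N_K$ to the two sides of (20) differ by

$$\int_\Gamma\int_{-K}^K\big(q_{x,\varepsilon}''^2-q_{x,\varepsilon}q_{x,\varepsilon}''''\big)\,dt\,d\mathcal H^{n-1}+o(1).$$

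By (13) and Lemma 9, this double integral tends to $0$ as $K\to\infty$, uniformly in $\varepsilon$. By (21) and (22), the contribution of $\Omega\setminus N_K$ to the right side of (20) tends to $0$ when $\varepsilon\downarrow0$ and then $K\to\infty$. The same is therefore true on the left side. Together with (H2), (21) and (22), this proves (18). Formulas (19) follow from (18), (23) and Lemma 9, which also gives the bounds on the two integrals. □

The exponent $1/8$ cannot be exceeded even when nothing is known about the shape of the junction.

**Proposition 14.** *Let $u_0$ be stationary, and suppose that $a<g(x_0)<b$ at some $x_0\in\Gamma\cap\Omega$. There is $c>0$ such that, for small $\varepsilon$, every stationary control $u$ of $(\mathcal{CP}_\varepsilon)$ satisfies $\|u-u_0\|_s\ge c\,\varepsilon^{1/(4s)}$ for $1\le s<\infty$.*

*Proof.* Take a ball $B\Subset\Omega$ around $x_0$ on which $a+d\le g\le b-d$, with $d>0$. It contains a ball where $p_0=0$ and a ball where $p_0\ne0$. Slide balls of radius $\delta$ from the first to the second along parallel segments at distance at least $2\delta$ from each other. By continuity we find at least $c\delta^{1-n}$ disjoint balls $B_\delta(x)$, each with exactly half of its volume in $Sing(p_0)$. It suffices to show that $|u-u_0|\ge d/4$ on a fixed fraction of each of them.

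Note that $|u_0-g|$ is zero a.e. on the singular half and at least $d$ on the other half. If $|u-g|\ge d/4$ on half of the singular part, we are done. Otherwise $|p_u|/\varepsilon=|\ell'(u)|\le C$ on a quarter of the ball.

Since $\Delta^2p_u$ is uniformly bounded, $D^4p_u$ is uniformly bounded in $BMO(B)$ [13]. By the John–Nirenberg and Sobolev–Poincaré inequalities, $T_{x,\delta}p_u$ is within a bounded distance, in $C^1(B_1)$, of a polynomial of degree at most four. A polynomial of fixed degree that is bounded on a quarter of a ball is uniformly bounded on the ball [5]. Hence $u=\pi(p_u/\varepsilon)$ has Lipschitz constant at most $C/\delta$ on $B_\delta(x)$.

If $|u-g|\le d/2$ on the whole ball, the nonsingular half has the required property. If not, $|u-g|=d/2$ at some point. Within distance $c\delta$ of it we have $d/4\le|u-g|\le3d/4$, and so $|u-u_0|\ge d/4$. □

## 4 Examples

### 4.1 Large control bounds

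A target that violates the boundary condition cannot be tracked near $\partial\Omega$. With a strong enough control it is tracked exactly outside a thin strip, and our hypotheses hold.

**Theorem 15.** *Suppose that $\bar y$ has no zero on $\partial\Omega$, and let $a=-M$, $b=M$. For all sufficiently large $M$, every global solution of $(\mathcal{CP}_0)$ satisfies (H1) and (H2). Consequently Theorem 11, Corollary 12 and Theorem 13 apply to it, with $\Gamma_F=\Gamma\neq\emptyset$.*

*Proof. Step 1: uniform bounds.* Let $h=M^{-1/2}$ and $w=y_0-\bar y$. For coefficients $c_1,c_2$ between $0$ and the Lipschitz constant of $\phi$,

$$-\Delta p_0+c_1p_0=w,\qquad-\Delta w+c_2w=u_0-g,$$

with $p_0=0$ and $w=-\bar y$ on $\partial\Omega$. Comparison with $u=0$ bounds $\|w\|_2$, and $w/M$ is bounded in every $W^{2,s}$, $s<\infty$. So $w/M$ and $p_0/M$ tend to $0$ uniformly as $M\to\infty$, and

$$r:=\max\big\{h,\ (\|p_0\|_\infty/M)^{1/4},\ (\|w\|_\infty/M)^{1/2}\big\}\to0.$$

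The functions $v=p_0(x+r\,\cdot)/(Mr^4)$ and $\tilde w=w(x+r\,\cdot)/(Mr^2)$ are bounded by $1$. By local estimates up to the boundary [11, Chapter 9], they are bounded in $W^{2,s}$ on unit balls of the rescaled domain, uniformly in $x$ and $M$.

Suppose that $r/h\to\infty$ along a sequence, and choose $x$ where the maximum defining $r$ is attained. We obtain a bounded nonzero limit with $-\Delta v=\tilde w$ and $v\Delta^2v=-|v|$. It is defined either on $\mathbb R^n$, or on a half-space with $v=\tilde w=0$ on the boundary. In the second case we extend it by odd reflection. Lemma 2(ii), applied to $T_Rv$ for large $R$, gives $v=0$, a contradiction.

Thus $r\le Ch$. In particular $\|p_0\|_\infty\le C/M$ and $\|y_0\|_\infty\le C$, which gives (H2) for large $M$.

From now on we rescale with $h$ in place of $r$. By (4), and since $u_0p_0=-|v|$, the function $R_{u_0}(x+h\,\cdot)$ is bounded in $C^{0,1/2}$ on unit balls. So $\Delta^2v\in\pi_0(v)-G$, where $\pi_0$ now refers to the bounds $\pm1$ and $G=O(1/M)$ in $C^{0,1/2}$. Lemma 2(ii), applied at a large fixed scale $L$, shows that $p_0=0$ at distance greater than $Lh$ from $\partial\Omega$. In particular $S\ne\emptyset$.

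*Step 2: the limit at the boundary.* Rescale around boundary points converging to $\bar x$, with $e_n$ as the inward normal. Any limit $v$ is bounded on $\{z_n>0\}$, vanishes for $z_n\ge L$, and satisfies

$$\Delta^2v\in\pi_0(v),\qquad v=0\ \text{ and }\ \Delta v=\bar y(\bar x)\ne0\quad\text{on }\{z_n=0\}.$$

Let $W$ be the odd extension of the difference between $v$ and a tangential translate of $v$. It is supported in a slab, and $W\Delta^2W\le0$. Inequality (5) at scale $R$ and Poincaré's inequality in the slab give

$$\int_{B_R}W^2\le CR^{-4}\int_{B_{2R}}W^2.$$

Since $W$ is bounded, iteration shows that $W=0$. So $v$ depends only on $z_n$. By Lemma 3, $v=P(t_*-z_n)$ with $P\in\mathcal P_0$ and $t_*>0$.

*Step 3: verification of (H1).* We have $|g|<M$ for large $M$. Suppose that (H1) fails along a sequence $M\to\infty$. Then there are points $x_M\in\bar\Omega$ at which $p_0$ and $\nabla p_0$ vanish, and which are neither interior points of $S$ nor Fuller points. They lie within distance $Lh$ of $\partial\Omega$.

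Rescale around the nearest boundary points. Along a subsequence the images of $x_M$ converge to some $te_n$. Convergence in $C^1$ up to the boundary and (7) exclude $t<t_*$, and Lemma 2(ii) excludes $t>t_*$. So $t=t_*$.

For large $M$, Proposition 5 applies to the rescaled adjoint states around $t_*e_n$, at the scale $t_*/4$ and with $z_n$ reversed. By its part (i), $x_M$ lies on the graph. By its part (ii), $x_M$ is a Fuller point. This is a contradiction. □

### 4.2 The usual penalty functions

Normalize the bounds to $a=-1$, $b=1$. The layer equation $Q''''=\pi(Q)-g(x)$ is explicit in the following cases.

| Penalty | $\ell(t)$ | $\pi(s)$ |
|---|---|---|
| Logarithmic | $-\log(1-t^2)$ | $-s/(1+\sqrt{1+s^2})$ |
| Entropy | $(1+t)\log(1+t)+(1-t)\log(1-t)$ | $-\tanh(s/2)$ |
| Tikhonov | $t^2/2$ | $\max\{-1,\min\{1,-s\}\}$ |

Under (H1) and (H2), the choice of $\ell$ enters (19) only through $\Phi_u$ and $\Phi_y$. The entropy has the smallest error bound among the examples of [4], but here its order is that of the logarithm. By Proposition 14, no penalty satisfying (2) has a better order for the control.

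The period of the expansion is also independent of $\ell$. Where $g(x)=0$, the fixed point in Lemma 3 satisfies $v^4-3v^3-9v+9=0$. Consecutive zeros of the profile then have Fuller's ratio $v^2/3=0.2421\ldots$, and $\sigma$ is its square. At such a point, $\varepsilon$ must be divided by $(v^2/3)^{-4}\approx291$ for one more switching surface to leave the layer.
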